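# S-stabilizability of multi-agent systems under switching topologies: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Ji, Liu and Lin showed that event-triggered control drives stabilizable linear followers to the convex hull of several leaders on a fixed rooted graph. This note determines exactly when this remains possible if the graph switches among rooted graphs with a dwell time. There are at least two leaders, and convergence is required from every initial time, state and controller memory. With bounded inputs, it is possible if and only if $(A,B)$ is stabilizable and $\|e^{At}\|=O(t)$; jointly rooted graphs then suffice. With unrestricted inputs, the growth condition is replaced by the divergence of an explicit series along every free trajectory. Necessity holds for all deterministic causal controllers, including centralized ones. Sufficiency is proved with Zeno-free piecewise constant inputs. These use noise-free samples of one relative measurement per follower, local degree bounds and a common clock, but no messages.

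## 1 Introduction

A basic task in cooperative control is to steer followers into the convex hull of several leaders. It is called containment control, or S-stabilization in [1]. For general linear agents on a fixed directed graph, continuous protocols are given in [2]. The main theorem of [1] gives an event-triggered protocol. It assumes that $(A,B)$ is stabilizable and that each independent strongly connected component (iSCC) of the fixed follower network sees a leader. Switching topologies are left there as future work.

Under switching, containment is well understood for single integrators with stationary leaders [3], [4], and an event-triggered version is studied in [5]. Less is known for moving leaders. In [4] the followers reach a hyperrectangle around the leaders, and counterexamples are given to exact containment without velocity measurements. In [6], double integrators whose leaders share one velocity are contained under switching in one space dimension. Set input-to-state estimates appear in [7]. With a single leader, even some exponentially unstable agents can be synchronized over jointly connected graphs [8].

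Several leaders create a difficulty that one leader does not. A switch changes the point of the hull that a follower is drawn to. The follower must then travel within a hull that may be thin and expanding. To our knowledge, the agents that can do so have not been characterized.

The contributions are as follows. Throughout, switching has a dwell time, measurements are exact, and convergence is required from every initial time, state and memory.

1. With at least two leaders, S-stabilization under switching among rooted graphs is possible if and only if $(A,B)$ is stabilizable and
$$\sum_{k=0}^\infty\frac1{\delta_k(v)}=\infty\ \text{ for all }v\in\mathbb R^n,\qquad \delta_k(v):=\min_{k\le t\le k+1}\operatorname{dist}(e^{At}v,\operatorname{im}B),\tag{C}$$
where $1/0=\infty$.
2. With bounded inputs, (C) is replaced by $\|e^{At}\|=O(t)$, and jointly rooted graphs suffice. This covers double integrators in any dimension, with different leader velocities.
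3. For stabilizable $(A,B)$ with $A$ not Hurwitz, an event-triggered protocol with a uniform minimum inter-event time keeps error plus input at $O(\|e^{At}\|/(t\ln t))$. With two or more leaders, no controller can guarantee a higher power of $\ln t$.
4. On a fixed rooted graph, and with a small enough sampling period, the same protocol converges exponentially for every stabilizable pair. This recovers the conclusion of [1].

Section 2 contains the preliminaries and the problem. Section 3 gives the protocols, the converse and the characterization. Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries and problem description

### 2.1 Graphs

The followers are $\mathcal F=\{1,\dots,m\}$, $m\ge1$, and the leaders are $\mathcal R=\{m+1,\dots,N\}$. Follower $i$ *sees* agent $j$ if the weight $a_{ij}\ge0$ is positive. A graph is *rooted* if information can reach every follower from some leader. This is equivalent to the iSCC condition of [1]: every follower is reachable from an iSCC, and an iSCC can be entered only from a leader.

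Fix $\tau>0$ and $g_1,\dots,g_m>0$. A *topology* is a right-continuous, piecewise constant map $\mathcal G(t)$ into some finite set of weighted graphs. Its switching instants are at least $\tau$ apart, and
$$g_i\sum_j a_{ij}(t)\le\tfrac12 .$$
Thus $g_i$ encodes a bound on the in-degree of follower $i$.

A topology is *always rooted* if every $\mathcal G(t)$ is rooted. It is *jointly rooted* if, for some $T$, the union of the graphs over every interval $[t,t+T)$ is rooted.

### 2.2 Basic definitions and lemmas

Let $A\in\mathbb R^{n\times n}$. Let $E$ be its spectral subspace for the eigenvalues with nonnegative real part, and $\Pi$ the spectral projection onto $E$. Let $\alpha$ be the largest real part of an eigenvalue, and $\nu$ the largest size of a Jordan block with that real part. Put
$$\phi(t)=(1+t)^{\nu-1}e^{\alpha t}.$$
For an eigenvector $\psi$, put $V_\psi=\operatorname{span}\{\operatorname{Re}\psi,\operatorname{Im}\psi\}$. We write $[x,y]$ for a segment. Positive constants $c,C$ may change from line to line and, unless stated otherwise, may depend on the execution.

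**Lemma 1.** Suppose $A$ is not Hurwitz. There are $v\in\mathbb R^n$ and an eigenvector $\psi$, whose eigenvalue has real part $\alpha$, such that
$$e^{At}v=\phi(t)\big(y(t)+o(1)\big),\qquad y(t)\in V_\psi,\quad \|y(t)\|\ge c.$$
Moreover $c\phi(t)\le\|e^{At}v\|$ and $c\phi(t)\le\|e^{At}\|\le C\phi(t)$ for $t\ge0$.

*Proof.* Take a Jordan chain of length $\nu$ for an eigenvalue $\alpha+\mathrm i\omega$, real if $\omega=0$. Let $\psi$ be its eigenvector and $v$ the real part of its last vector. Then $y(t)=\operatorname{Re}(e^{\mathrm i\omega t}\psi)/(\nu-1)!$. If $\omega\ne0$, the vectors $\operatorname{Re}\psi$ and $\operatorname{Im}\psi$ are independent, so $\|y\|\ge c$ in both cases. The lower bounds follow because $e^{At}v$ never vanishes. The upper bound follows from the Jordan form. ∎

**Lemma 2.** Let $(A,B)$ be stabilizable. For every sufficiently small $h>0$, with $H=nh$, there is a matrix function $G$ on $[0,H)$, constant on each $[jh,(j+1)h)$, such that
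$$\int_0^He^{-As}\Pi BG(s)y\,ds=y\qquad(y\in E).$$

*Proof.* The pair $(A|_E,\Pi B)$ is controllable. Its zero-order-hold discretization is controllable for all small $h$ [9], so every state is reachable in $n$ steps. Choose the inputs linearly in $y$. ∎

The next lemma is the standard averaging argument for switching graphs; compare [4], [10].

**Lemma 3.** Let $\zeta_j$, $j\in\mathcal R$, be constant vectors with convex hull $Z$. For $i\in\mathcal F$ let
$$\zeta_i(k+1)=\zeta_i(k)-\sum_jc_{ij}(k)\big(\zeta_i(k)-\zeta_j(k)\big)+\omega_i(k),$$
where $c_{ij}(k)\in\{0\}\cup[\eta,\frac12]$, $0<\eta\le\frac12$ and $\sum_jc_{ij}(k)\le\frac12$. Put $D(k)=\max_i\operatorname{dist}(\zeta_i(k),Z)$.

(a) If $\omega=0$, then $D$ is nonincreasing.

(b) If the union of the graphs $c(k)$ over any $L$ consecutive steps is rooted, then
$$D(k)\le C_0\lambda_0^{k-k_0}D(k_0)+C_0\sum_{s=k_0}^{k-1}\lambda_0^{k-1-s}\max_i\|\omega_i(s)\|,$$
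where $C_0$ and $\lambda_0\in(0,1)$ depend only on $m,L,\eta$.

(c) If $c(k)$ is constant and rooted, the unperturbed iteration has a unique equilibrium $\zeta_i^*=\sum_{j\in\mathcal R}\chi_{ij}\zeta_j$, with convex weights $\chi_{ij}$. The bound in (b) then also holds with $\max_i\|\zeta_i-\zeta_i^*\|$ in place of $D$.

*Proof.* Apart from $\omega_i$, each update is a convex combination. Let $W(k)$ be its follower-to-follower block. By convexity, the vector of distances satisfies
$$d(k+1)\le W(k)d(k)+\max_i\|\omega_i(k)\|\mathbf 1 .$$
This gives (a).

Put $y(s)=\mathbf 1-W(k+s-1)\cdots W(k)\mathbf 1$, extended by $1$ on the leaders. It obeys the unperturbed iteration. Its positive entries stay positive and are at least $\eta^s$. By rootedness, at least one more entry becomes positive in every $L$ steps, until all are positive. So a product of $mL$ consecutive matrices $W$ has row sums at most $1-\eta^{mL}$. This gives (b).

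In (c) it follows that $(I-W)^{-1}=\sum_sW^s\ge0$. The matrix $\chi=(I-W)^{-1}[c_{ij}]_{i\in\mathcal F,j\in\mathcal R}$ is nonnegative with unit row sums. The norms $\|\zeta_i-\zeta^*_i\|$ satisfy the same inequality as $d$. ∎

The last lemma is a classical fact that goes back to de la Vallée Poussin.

**Lemma 4.** For a fixed homogeneous scalar linear differential equation with real constant coefficients, there is a $J$ such that every nonzero real solution has at most $J$ zeros in each unit interval.

*Proof.* Let the order be $d$, and let a solution $f$ have $d$ zeros in an interval $I$ of length $\Delta$. By Rolle's theorem, each of $f,\dots,f^{(d-1)}$ vanishes somewhere in $I$. Hence $M=\max_{j<d}\sup_I|f^{(j)}|$ satisfies $M\le C\Delta M$, with $C$ depending only on the equation. If $\Delta<1/C$, then $f\equiv0$. ∎

### 2.3 Problem description

As in [1], the agents and the relative measurements are
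$$\dot x_i=Ax_i+Bu_i\ \ (i\in\mathcal F),\qquad \dot x_j=Ax_j\ \ (j\in\mathcal R),\qquad P_i=\sum_{j=1}^Na_{ij}(t)(x_i-x_j).\tag{1}$$
Let $S(t)$ be the convex hull of the leaders' states, and let $\rho_i(t)=\operatorname{dist}(x_i(t),S(t))$.

A *controller* is a deterministic causal rule with memory that produces locally bounded measurable inputs. It may read the time, the current graph, all follower states, and the states of the leaders currently seen by some follower. The memory is a state in the usual sense: past data affect future inputs only through it.

**Definition 1.** A controller *S-stabilizes* (1) along a topology if, for every initial time, initial states and initial memory, the solution exists for all later times and $\rho_i(t)\to0$ for all $i\in\mathcal F$. System (1) is *S-stabilizable over a class* of topologies if one controller does this along every member of the class. We add *with bounded inputs* if the inputs are bounded along each execution.

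**Remark 1.** This is global attractivity of the hull for the closed loop. It excludes a controller that records one leader at start-up and ignores all later measurements. Such a controller could not recover from a single maneuver of that leader. The necessity proofs below use this feature of the definition.

## 3 The main results

If $A$ is Hurwitz, then $u=0$ solves the problem exponentially. In Sections 3.1 and 3.2 we therefore assume the following.

**Assumption 1.** $(A,B)$ is stabilizable and $A$ is not Hurwitz.

Then $\phi$ is nondecreasing and $\phi\ge1$. Put
$$z_i=e^{-At}\Pi x_i,\qquad x_i^s=(I-\Pi)x_i,\qquad p_i=e^{-At}\Pi P_i=\sum_ja_{ij}(t)(z_i-z_j).$$
Thus $x_i=e^{At}z_i+x_i^s$, and $x_i^s$ obeys an exponentially stable linear system driven by $u_i$. The leaders' $z_j$ are constant; let $Z$ be their convex hull. The Hausdorff distance between $e^{At}Z$ and $S(t)$ decays exponentially.

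### 3.1 Periodic event-triggered control

The idea is to let virtual points converge quickly to $Z$ while the agents move slowly. Neighbors learn about the virtual points from small physical motions. Signalling through the plant is an old idea [11]; see [12] for recent work. The triggering condition is checked periodically, as in [13].

A *move by $d\in E$* starting at time $t$ is the input $u_i(t+s)=G(s)e^{At}d$, $0\le s<H$. By Lemma 2 it adds $d$ to $z_i$. During the move,
$$\|u_i(t+s)\|+\big\|e^{A(t+s)}\big(z_i(t+s)-z_i(t)\big)\big\|\le C\phi(t)\|d\|.\tag{2}$$

A *probe* has vectors $q_i\in E$, a common amplitude $\varepsilon\in(0,1]$ and a tolerance $\mu\ge0$. Starting at time $t$, every follower moves by $\varepsilon q_i$ and then by $-\varepsilon q_i$. It takes samples $p_i^0,p_i^1,p_i^2$ of $p_i$ at times $t,t+H,t+2H$, and computes
$$\hat P_i=\begin{cases}p_i^0+(p_i^1-p_i^0)/\varepsilon,&\text{if }\|p_i^2-p_i^0\|\le\varepsilon\mu,\\0,&\text{otherwise.}\end{cases}$$

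**Lemma 5.** Let $2H<\tau$, and put $\zeta_j=z_j(t)+q_j$, with $q_j=0$ for leaders. If follower $i$ passes the test $\|p_i^2-p_i^0\|\le\varepsilon\mu$, then
$$\Big\|\hat P_i-\sum_ja_{ij}(t+H)(\zeta_i-\zeta_j)\Big\|\le\mu .$$
If there is no switch in $(t,t+2H]$, all followers pass.

*Proof.* Put $p^*=\sum_ja_{ij}(t+H)(z_i(t)-z_j(t))$. Every $z_j$ returns to its initial value and at most one switch occurs, so $p^*$ equals $p_i^0$ or $p_i^2$. Passing the test therefore gives $\|p^*-p_i^0\|\le\varepsilon\mu$. Also
$$p_i^1=p^*+\varepsilon\sum_ja_{ij}(t+H)(q_i-q_j).$$
So the vector to be estimated is $(1/\varepsilon-1)(p^*-p_i^0)$, which has norm at most $\mu$. Without a switch, $p_i^2=p_i^0$. ∎

**Protocol I.** Choose $h$ as in Lemma 2 with $6H\le\tau$, and any $\beta,\sigma>0$. Put
$$t_k=3kH,\qquad \gamma_k=\frac1{(k+2)\ln(k+2)},\qquad \mu_k=\beta e^{-\sigma k}.$$
Follower $i$ stores $q_i,r_i\in E$, its offsets to a virtual point and to a waypoint. In the cycle $[t_k,t_{k+1})$ it does the following.

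1. If $\|q_i\|>\mu_k$, an event occurs and it sets $\hat q_i=q_i$. Otherwise it sets $\hat q_i=0$.
2. It probes with vector $\hat q_i$, amplitude $\gamma_k$ and tolerance $\mu_k$.
3. If $r_i=0$, it selects a new waypoint by setting $r_i=\hat q_i$.
4. It moves by $d_i=\gamma_kr_i/\max\{\gamma_k,\|r_i\|\}$.
5. It updates $r_i\leftarrow r_i-d_i$ and $q_i\leftarrow q_i-d_i-g_i\hat P_i$.

The input is zero in any cycle with no event and no pending waypoint.

**Theorem 1.** Under Assumption 1, apply Protocol I along a jointly rooted topology, from any initial time, states and memory.

(a) Input updates and samples occur only at multiples of $h$. In particular, there is no Zeno behavior.

(b) As $t\to\infty$,
$$\rho_i(t)+\|u_i(t)\|=O\!\left(\frac{\|e^{At}\|}{t\ln t}\right).\tag{3}$$

(c) If the graph is fixed, there is a $\lambda\in(0,1)$, independent of $h$ and of the initial data, with the following property. Whenever $3nh\alpha<\ln(1/\lambda)$, both $x_i-\sum_{j\in\mathcal R}\chi_{ij}x_j$ and $u_i$ tend to zero exponentially.

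*Proof.* Part (a) holds by construction. An incomplete first cycle only changes the initial data, so we start at some $t_{k_0}$.

*Step 1: virtual points.* Put $\zeta_i(k)=z_i(t_k)+q_i(k)$. Steps 4 and 5 give $\zeta_i(k+1)=\zeta_i(k)-g_i\hat P_i$. We have $\|\hat q_j-q_j\|\le\mu_k$. By Lemma 5, this is therefore the iteration of Lemma 3, with $\|\omega_i(k)\|\le(1+g_i)\mu_k$. Here $c_{ij}(k)=g_ia_{ij}(t_k+H)$ if $i$ passes the test, and $c_{ij}(k)=0$ otherwise.

Every time $t\ge\tau$ lies in an interval of length $\tau$ on which the graph is constant. As $\tau\ge6H$, this interval contains a whole probe, which all followers pass. So Lemma 3(b) applies when $3HL\ge T+2\tau$. For any $\lambda\in(\max\{\lambda_0,e^{-\sigma}\},1)$ we obtain
$$\operatorname{dist}(\zeta_i(k),Z)\le C\lambda^k.\tag{4}$$

*Step 2: waypoints.* Fix $i$, and let $k_1<k_2<\cdots$ be the cycles in which it selects a waypoint. There are infinitely many, since $\sum\gamma_k=\infty$. Put $y_l=z_i(t_{k_l})+\hat q_i(k_l)$. Then $z_i(t_{k_{l+1}})=y_l$, and
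$$z_i(t_k)\in[y_{l-1},y_l]\qquad(l\ge2,\ k_l\le k<k_{l+1}).$$
By (4), $\operatorname{dist}(y_l,Z)\le C\lambda^{k_l}$. Hence $y_l$, $z_i(t_k)$ and $q_i(k)$ are bounded.

On each trip to a waypoint, the move in cycle $s$ has length exactly $\gamma_s$, except possibly the last one. The trips have bounded length. So, for $k_l\le k<k_{l+1}$,
$$\ln\ln(k+3)-\ln\ln(k_{l-1}+2)\le\sum_{s=k_{l-1}}^{k}\gamma_s\le C .$$
Thus $k_{l-1}+2\ge(k+3)^c$ for some $c>0$, and
$$\lambda^{k_{l-1}}=o(\gamma_k)\qquad(k_l\le k<k_{l+1},\ k\to\infty).\tag{5}$$
By convexity, $\operatorname{dist}(z_i(t_k),Z)=o(\gamma_k)$.

*Step 3: continuous time.* All three moves in cycle $k$ have length $O(\gamma_k)$. Put $b(t)=\phi(t)/((t+2)\ln(t+2))$. By (2) and Step 2,
$$\|u_i(t)\|+\operatorname{dist}(\Pi x_i(t),e^{At}Z)=O(b(t)).$$
Since $\phi\ge1$ is nondecreasing, for every $\kappa>0$ we have
$$e^{-\kappa t}+\int_0^te^{-\kappa(t-s)}b(s)\,ds=O(b(t)).$$
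So all stable components are $O(b(t))$. With Lemma 1, this proves (b).

*Step 4: fixed graph.* Now $L=1$, so $\lambda$ does not depend on $h$. Lemma 3(c) gives $\|\zeta_i(k)-\zeta_i^*\|\le C\lambda^k$. By (5),
$$\|y_l-y_{l-1}\|\le C\lambda^{k_{l-1}}=o(\gamma_{k_l}).$$
Eventually, therefore, every trip takes one cycle. Then $z_i(t_k)-\zeta_i^*$, $q_i(k)$ and $d_i(k)$ are $O(\lambda^k)$. By (2), both $u_i$ and $\Pi(x_i-\sum_j\chi_{ij}x_j)$ are $O(\phi(t)\lambda^{t/(3H)})$. This decays exponentially under the stated condition, and then so do the stable components. ∎

**Remark 2.** The factors $g_i$ cancel in the equilibrium equations, so the limit in (c) is the same as in [1]. The condition in (c) is automatic if $\alpha=0$. If $\alpha>0$, it makes $h$ depend on the graph, as the design parameters of [1] do. Part (b) requires no knowledge of $N$, of $T$, or of any Laplacian eigenvalue.

### 3.2 Control with unrestricted inputs

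The bound (3) tends to zero only if $\|e^{At}\|=O(t)$. For faster growth, a follower can still travel along a segment of the hull at instants when that segment is almost parallel to $\operatorname{im}B$.

**Lemma 6.** Let Assumption 1 and (C) hold. For every integer $T\ge0$ and every $\varepsilon>0$, there is an integer $T'=T'(T,\varepsilon)>T$ with the following property. For each $v\in E$, some step function input on $[T,T']$ has a response $\xi$, with $\xi(T)=0$, such that
$$\operatorname{dist}\big(\xi(t),[0,e^{At}v]\big)\le\varepsilon\|v\|\quad(T\le t\le T'),$$
$$\Pi\xi(T')=e^{AT'}v,\qquad\|(I-\Pi)\xi(T')\|\le\varepsilon\|v\| .$$

*Proof.* By scaling, assume $\|v\|=1$. For $\eta>0$, the functions $f_k(v)=\eta/\max\{\eta,\delta_k(v)\}$ are continuous. Since $\delta_k(e^{Aj}v)=\delta_{k+j}(v)$, every tail of the series in (C) is infinite. Hence $\sum_{k\ge T}f_k(v)=\infty$. By compactness of the unit sphere, there is one $K$ such that $\sum_{k=T}^Kf_k(v)>1$ for all unit vectors $v$.

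Put $T'=K+3$ and $\theta_k=f_k/\sum_{j=T}^Kf_j$ for $T\le k\le K$. Then $\sum\theta_k=1$ and $\theta_k\delta_k(v)\le\eta$.

Choose $s_k\in[k,k+1]$ and $b_k$ with $\|Bb_k-e^{As_k}v\|=\delta_k(v)$. Choose $\Delta\in(0,1]$ so that $\|e^{At}v-e^{As_k}v\|\le\eta$ on each $[s_k,s_k+\Delta)$. Let $\pi_k$ equal $1/\Delta$ on that interval and $0$ elsewhere. Set
$$u=\sum_k\theta_k\pi_kb_k+\tilde u,\qquad \theta(t)=\int_T^t\sum_k\theta_k\pi_k(s)\,ds\in[0,1],$$
with $\tilde u$ chosen below. The difference $\tilde\xi=\xi-\theta(t)e^{At}v$ satisfies
$$\dot{\tilde\xi}=A\tilde\xi+B\tilde u+F,\qquad \tilde\xi(T)=0,\qquad F=\sum_k\theta_k\pi_k\,(Bb_k-e^{At}v).$$
The $k$th term of $F$ is supported in $[k,k+2]$ and has $L^1$ norm at most $2\eta$. So $\int_j^{j+1}\|F\|\,dt\le4\eta$ for every integer $j$.

Fix $G$ from Lemma 2 with $H\le1$, and extend it by zero to $[0,1)$. Put $\tilde u(j+s)=-G(s)\Pi\tilde\xi(j)$. Then
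$$\Pi\tilde\xi(j+1)=\int_j^{j+1}e^{A(j+1-t)}\Pi F(t)\,dt .$$
Hence $\tilde u$ and $\Pi\tilde\xi$ are bounded by $C\eta$. By exponential stability, so is $(I-\Pi)\tilde\xi$. Here $C$ depends only on $A$, $B$ and $G$.

Finally, $F=0$ on $[T'-1,T']$, so $\Pi\tilde\xi(T')=0$. Also $\theta(T')=1$. Taking $\eta$ small proves the lemma. The input can be computed in advance from $v$. ∎

**Protocol II.** Put $T_1=0$ and $T_{l+1}=T'(T_l+1,1/l)$. Choose integers $n_l\ge l\,\phi(T_{l+2})$ large enough that Lemma 2 applies with $H=1/(2n_l)$. Choose $\varepsilon_l\in(0,1]$ so that a probe in $[T_l,T_l+1]$ with this $H$, amplitude $\varepsilon_l$ and vector $q$ has input norm at most $\|q\|/l$. This schedule depends only on $(A,B)$. In epoch $l$, follower $i$ does the following.

1. At time $T_l$ it sets $q_i=0$.
2. On $[T_l,T_l+1]$ it performs $n_l$ consecutive probes with vector $q_i$, amplitude $\varepsilon_l$ and tolerance $0$. After each one it sets $q_i\leftarrow q_i-g_i\hat P_i$.
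3. On $[T_l+1,T_{l+1}]$ it applies the input of Lemma 6 for $v=q_i$.

**Theorem 2.** Under Assumption 1 and (C), Protocol II S-stabilizes (1) along every always rooted topology. It uses finitely many samples and input updates in each bounded interval.

*Proof.* The second claim holds by construction. For the first, it suffices to consider complete epochs with $l$ large, so that $1/n_l<\tau$. Put $D_l=\max_i\operatorname{dist}(z_i(T_l),Z)$.

By Lemma 5, the points $\zeta_i=z_i(T_l)+q_i$ follow the iteration of Lemma 3 during the probes, with $\omega=0$. By Lemma 6, their final values are $z_i(T_{l+1})$. Lemma 3(a) shows that $D_{l+1}\le D_l$ and that all $q_i$ are bounded uniformly in $l$.

At most $1+1/\tau$ probes of an epoch contain a switch. So at least $cn_l$ consecutive probes contain none. Lemma 3(b) with $L=1$ gives $D_{l+1}\le C\lambda_0^{cn_l}$. Therefore
$$\phi(T_{l+2})D_{l+1}\le Cn_l\lambda_0^{cn_l}\to0.\tag{6}$$

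On $[T_l,T_{l+1}]$, write $x_i$ as the sum of its free motion and its responses to the inputs of steps 2 and 3. The response to step 2 is $O(1/l)$ on $[T_l,T_l+1]$. It ends in $\ker\Pi$, so it remains $O(1/l)$ afterwards. Together with Lemma 6, this gives
$$x_i^s(T_{l+1})=e^{A(T_{l+1}-T_l)}x_i^s(T_l)+O(1/l).$$
As $T_{l+1}-T_l\ge1$, it follows that $x_i^s(T_l)\to0$.

Hence, throughout epoch $l$, the state $x_i(t)$ is within $o(1)$ of the segment $e^{At}[z_i(T_l),z_i(T_{l+1})]$. Every point of this segment is within $C\phi(T_{l+1})D_l$ of $e^{At}Z$. By (6), $\rho_i(t)\to0$. ∎

### 3.3 Limits on all controllers

Suppose there are at least two leaders. Let $\mathcal G^0$ be a rooted graph in which the only leader seen is $N-1$. Let $\mathcal G^1$ be one in which the only leader seen is $N$. For example, the followers may form a fixed path whose first vertex changes its leader.

**Theorem 3.** Suppose a controller S-stabilizes (1) along each of the two constant topologies $\mathcal G^0$ and $\mathcal G^1$. Then $(A,B)$ is stabilizable. Moreover, however large $\tau$ is, the following hold.

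(a) If $A$ is not Hurwitz, some execution that alternates between $\mathcal G^0$ and $\mathcal G^1$ satisfies
$$\int_0^\infty\frac{\rho_1(t)+\|u_1(t)\|}{\|e^{At}\|}\,dt=\infty .$$

(b) If (C) fails, some such execution has $\rho_1$ unbounded.

*Proof.* Suppose $\xi^*A=\lambda\xi^*$ and $\xi^*B=0$, with $\xi\ne0$ and $\operatorname{Re}\lambda\ge0$. Put all leaders at $0$. Then $\xi^*x_1(t)=e^{\lambda t}\xi^*x_1(0)$, so convergence fails for some initial state. Hence $(A,B)$ is stabilizable.

*Step 1: the follower must keep changing leaders.* Given $v\neq0$, put $v(t)=e^{At}v$. Let $x_N(t)=v(t)$ and put all other leaders at $0$, so that $S(t)=[0,v(t)]$. Fix the remaining initial data at time $0$. We construct a topology and times $s_0=0$, $s_l\ge s_{l-1}+\tau$ such that
$$\|x_1(s_l)\|\le1/l\ \ (l\text{ odd}),\qquad\|x_1(s_l)-v(s_l)\|\le1/l\ \ (l\ge2\text{ even}).\tag{7}$$

Suppose the topology is defined on $[0,s_{l-1})$. Continue it provisionally by $\mathcal G^0$ if $l$ is odd, and by $\mathcal G^1$ if $l$ is even. From then on, only one leader is seen.

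Restart the system at $s_{l-1}$ with the same memory and follower states, but with all leaders placed at the state of the leader that is seen. The controller receives the same data, so the followers move as before. In the restarted execution the hull is a single point. Hence $x_1$ approaches that leader, and a suitable $s_l$ exists. By causality, changing the graph at $s_l$ does not affect (7).

*Step 2: the cost of changing leaders.* Let $w(t)$ be bounded and smooth, with $w(t)^Tv(t)=1$. Differentiation gives $(\dot w+A^Tw)^Tv(t)=0$, so $\dot w+A^Tw$ is orthogonal to $S(t)$. Therefore, almost everywhere,
$$\Big|\frac{d}{dt}w^Tx_1\Big|=\big|(\dot w+A^Tw)^Tx_1+w^TBu_1\big|\le\big(\|\dot w\|+\|A\|\|w\|\big)\rho_1+\|B^Tw\|\|u_1\|.$$
By (7), $w^Tx_1$ tends to $0$ along the odd $s_l$ and to $1$ along the even $s_l$. Its total variation is thus infinite, and
$$\int_0^\infty\Big[\big(\|\dot w\|+\|A\|\|w\|\big)\rho_1+\|B^Tw\|\|u_1\|\Big]dt=\infty.\tag{8}$$

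*Step 3: proof of (a).* Take $v$ from Lemma 1 and $w=v(t)/\|v(t)\|^2$. Then $\|w\|+\|\dot w\|\le C/\|v(t)\|\le C/\|e^{At}\|$, which is bounded. So (8) gives (a).

*Step 4: proof of (b).* Take $v$ with $\sum_k1/\delta_k(v)<\infty$. Let $y(t)$ be the orthogonal projection of $v(t)$ onto $(\operatorname{im}B)^\perp$. It does not vanish for $t\ge0$. Put $w=y/\|y\|^2$. Then $w^Tv(t)=1$, $B^Tw=0$, and $\|w\|\le1/\delta_k(v)$ on $[k,k+1]$.

Each coordinate of
$$\|y\|^4\dot w=\|y\|^2\dot y-2(y^T\dot y)y$$
is a fixed linear function of $v(t)\otimes v(t)\otimes v(t)$. This tensor solves a linear system with constant coefficients. By the Cayley–Hamilton theorem and Lemma 4, each coordinate of $\dot w$ either vanishes identically or has at most $J$ zeros in $[k,k+1]$, with $J$ independent of $k$.

So each coordinate of $w$ has at most $J+1$ monotone pieces there, and
$$\int_k^{k+1}\|\dot w\|\,dt\le\frac{2n(J+1)}{\delta_k(v)} .$$
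Thus $\|w\|$ and $\|\dot w\|$ are integrable on $[0,\infty)$. By (8), $\rho_1$ is unbounded. ∎

**Remark 3.** By (a), no controller can guarantee (3) with $(\ln t)^{1+\epsilon}$, $\epsilon>0$, in place of $\ln t$. In particular, the exponential decay of error and input in Theorem 1(c) does not extend to switching topologies with several leaders.

### 3.4 Necessary and sufficient conditions

**Theorem 4.** Suppose there are at least two leaders, and let the dwell time $\tau>0$ be arbitrary.

(a) System (1) is S-stabilizable over the always rooted topologies if and only if $(A,B)$ is stabilizable and (C) holds.

(b) The following are equivalent:

1. System (1) is S-stabilizable with bounded inputs over the jointly rooted topologies.
2. System (1) is S-stabilizable with bounded inputs over the always rooted topologies.
3. $(A,B)$ is stabilizable and $\|e^{At}\|=O(t)$.

The growth condition says that $A$ has no eigenvalue with positive real part, and no Jordan block of size above two on the imaginary axis.

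*Proof.* If $A$ is Hurwitz, all the statements hold, with $u=0$. Otherwise, (a) follows from Theorems 2 and 3.

In (b), statement 3 implies statement 1 by (3), and statement 1 clearly implies statement 2. Assume statement 2. Then $(A,B)$ is stabilizable and $\rho_1+\|u_1\|$ is bounded on every execution. Theorem 3(a) gives $\int_0^\infty dt/\phi(t)=\infty$. Hence $\alpha=0$ and $\nu\le2$. ∎

For many agents, unbounded inputs give no advantage.

**Corollary 1.** Suppose $V_\psi\cap\operatorname{im}B=\{0\}$ for every eigenvector $\psi$ whose eigenvalue has nonnegative real part. Then (C) is equivalent to $\|e^{At}\|=O(t)$. The hypothesis holds for every controllable single-input pair with $n\ge3$.

*Proof.* If $\|e^{At}\|=O(t)$, then $\delta_k(v)=O(k)$ and (C) holds. Otherwise $\sum_k1/\phi(k)<\infty$. By the hypothesis, the vector $v$ of Lemma 1 satisfies $\delta_k(v)\ge c\phi(k)$ for large $k$. So (C) fails at $e^{Aj}v$ for large $j$.

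Finally, $V_\psi$ is $A$-invariant and has dimension at most two. It cannot contain the input vector of a controllable single-input pair with $n\ge3$. ∎

## 4 Examples

The examples are analytic. In each, there are at least two leaders and the pair is controllable, so containment is possible on every fixed rooted graph.

**Example 1.** For double integrators in any dimension, $\|e^{At}\|$ grows linearly. Protocol I gives $\rho_i+\|u_i\|=O(1/\ln t)$ along every jointly rooted topology, whatever the leaders' positions and constant velocities. For harmonic oscillators the bound is $O(1/(t\ln t))$.

**Example 2.** For a chain of three or more integrators, (C) fails by Corollary 1. Any controller that works on the two fixed graphs $\mathcal G^0,\mathcal G^1$ has unbounded containment error under some arbitrarily slow switching between them.

**Example 3.** The unstable pair simulated in [1] is
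$$A=\begin{bmatrix}1&1\\2&-3\end{bmatrix},\qquad B=\begin{bmatrix}-1\\0\end{bmatrix}.$$
The vector $v=(1,\sqrt6-2)^T$ is an eigenvector with eigenvalue $\sqrt6-1$. Hence $\delta_k(v)=(\sqrt6-2)e^{(\sqrt6-1)k}$, and (C) fails. For this pair, the conclusion of [1] cannot be extended to all always rooted topologies.

**Example 4.** Let
$$A=\begin{bmatrix}1&1\\-1&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$
Every free trajectory meets $\operatorname{im}B$ infinitely often, so (C) holds. These exponentially unstable agents are S-stabilizable over the always rooted topologies, but not with bounded inputs. So the two criteria of Theorem 4 differ.

## 5 Conclusion

For two or more leaders and switching among rooted graphs with a dwell time, this note has characterized S-stabilizability in the sense of Definition 1. Besides stabilizability of $(A,B)$, one needs condition (C) in general, and linear growth of $e^{At}$ if the inputs are bounded. In the bounded case, a periodic event-triggered protocol works on jointly rooted topologies, with the optimal power of the logarithm in its rate.

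Both protocols use a common clock and an exact model. The probes divide by small amplitudes, so no robustness to persistent noise is claimed. Protocol II is Zeno-free but has no uniform lower bound on its inter-event times. It remains open whether (C) suffices on jointly rooted topologies when only $P_i$ is measured.
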